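# The lazy/immediate excitation theorem for linear quadratic adaptive control: a proof without duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colin, Hjalmarsson and Bombois approximate finite-time regret minimization for single-input linear quadratic adaptive control by a semidefinite program over the excitation spectra of successive intervals. Their main theorem says that only the current interval is excited, and that none is when an eigenvalue inequality holds. Their proof dualizes the program twice and uses trigonometric moment theory. We give a short primal proof: all the excitation is moved to the current interval, and its benefit is bounded on both sides by a formula for the difference of two matrix inverses. Under the original assumptions (a controllable current model and a positive definite current information matrix), we obtain the conclusion for every optimal solution. We also show that the eigenvalue threshold is exact.

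*Key words:* Regret minimization, adaptive control, linear quadratic regulator, experiment design, semidefinite programming

## 1 Introduction

An adaptive linear quadratic (LQ) controller can improve its model by adding an external excitation to the input. The excitation raises the control cost while it is applied, and the better model lowers the cost afterwards. Regret minimization asks how much to excite, and when.

Experiment design gives a tractable approximation of this question. Forgione, Bombois and Van den Hof [7] divided the horizon into intervals and found numerically that the excitation concentrates at the start. Colin, Hjalmarsson and Bombois [3] studied a relaxation in which the information increments are arbitrary positive semidefinite matrices. They proved that it is optimal to explore either at the first instant only (*immediate* exploration) or never (*lazy* exploration). Wang et al. [13] obtained the same alternative for a static nonlinear problem with one parameter. For a scalar model with caps on the probing variance, Gradina [9] proved that probing as early as possible is optimal, by an ordering argument that needs no convexity.

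Our subject is the lazy/immediate excitation theorem of Colin, Hjalmarsson and Bombois [4, Theorem 2]. It concerns a semidefinite program (SDP) with a vector parameter and a filtered white noise excitation. The only earlier proof known to us is the one in [4, Appendix B]. That proof forms the dual SDP, identifies a Toeplitz structure in the multipliers, and discards constraints by means of a trigonometric moment theorem. It then dualizes again and recognizes a restriction of the original program.

We work directly with the original program. Moving all the excitation to the current interval leaves the exploration cost unchanged and cannot reduce the information available at any time. A tangent bound on the benefit of this excitation then gives the eigenvalue test. Neither duality, moment theory, the positive real lemma nor spectral factorization is used.

The ingredients have precedents. The advantage of exploring early is given as an intuition in [13, Remark 2] and underlies the scalar argument of [9]. Lemma 1 is a form of the known trace parametrization of nonnegative trigonometric polynomials [1,5]. The tangent bound is standard in optimal design [6,12], and Lemma 2 is a data informativity argument of the usual kind [8,11]. Our contribution is to combine them into a direct proof of the theorem of [4]. Each is proved here in the form needed.

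Section 3 describes the SDP and Section 4 states the results. Section 5 shows by an example why a statement about every optimal solution needs the LQ structure. The proofs are in the appendices.

## 2 Notations

**Matrices:** We write $\top$ for the transpose, $*$ for the conjugate transpose, $\succeq$ for the semidefinite order and $\overline\lambda$ for the largest eigenvalue. The symmetric Toeplitz matrix with $(i,l)$ entry $t_{|i-l|}$ is $\mathcal T(t_0,\dots,t_m)$.

**Scalars:** We write $[\![a,b]\!]=\{a,a+1,\dots,b\}$, $j$ for the imaginary unit and $\omega$ for the frequency.

## 3 Context and design problem

This section recalls the setting of [4]. Only definitions are taken from that paper.

### 3.1 Model and controller

The model structure is
$$x(t+1)=A(\theta)x(t)+B(\theta)u(t)+e(t),$$
where $u$ is scalar, $e$ is white Gaussian noise with covariance $\Sigma_e\succ0$, and $A(\cdot),B(\cdot)$ are twice differentiable. The stage cost is $x^\top Qx+Ru^2$ with $Q\succ0$ and $R>0$. The horizon consists of $L$ intervals of length $N$.

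Fix the current interval $p\in[\![1,L-1]\!]$ and the current estimate $\hat\theta_p$. As in [4, Assumption 1], the pair $(A,B)=(A(\hat\theta_p),B(\hat\theta_p))$ is controllable. Let $P$ be its stabilizing Riccati solution and $K$ its LQ gain. With $u=-Kx+v$, the transfer functions from the excitation $v$ to $x$ and $u$ are
$$T_{xv}(z)=(zI-A+BK)^{-1}B,\qquad T_{uv}(z)=1-KT_{xv}(z).$$

### 3.2 Exploitation and exploration costs

Let $\rho(A',B')$ be the excess stationary cost, on the model $(A,B)$, of the LQ gain designed for $(A',B')$. This function is minimal at $(A,B)$ and smooth nearby. Smoothness follows from the implicit function theorem, since the Riccati equation has the invertible linearization $\Delta\mapsto\Delta-(A-BK)^\top\Delta(A-BK)$.

Let $W\succeq0$ be the Hessian of $\theta\mapsto\rho(A(\theta),B(\theta))$ at $\hat\theta_p$, and let $\tilde W=(W/2)^{1/2}$. The matrix $W$ may be singular. An information matrix $M\succ0$ incurs the exploitation cost
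$$f(M)=\operatorname{tr}(\tilde WM^{-1}\tilde W).$$
One unit of excitation power incurs the exploration cost $\beta_0=R+B^\top PB>0$.

### 3.3 Power spectrum and information

A *design* for one interval is a tuple $d=(c_0,\dots,c_m,X)$ of real scalars and a real symmetric $m\times m$ matrix. Its power is $c_0=c_0(d)$ and its spectrum is
$$\phi_d(\omega)=c_0+2\sum_{q=1}^mc_q\cos(q\omega).$$
Put $c=(c_1,\dots,c_m)^\top$. Let $Y$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere, and let $Z=(1,0,\dots,0)^\top$. The design is *admissible* if
$$\begin{pmatrix}X-Y^\top XY& c-Y^\top XZ\\ c^\top-Z^\top XY& c_0-Z^\top XZ\end{pmatrix}\succeq0.\tag{1}$$
For $m=0$ this means $c_0\ge0$. The admissible designs form a closed convex cone $\mathcal C$.

Let $(A_\delta,B_\delta)$ be the derivative of $(A(\theta),B(\theta))$ at $\hat\theta_p$ in the direction $\delta$. Up to sign, the excitation enters the gradient of the prediction error through the filter $\Psi$ defined by
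$$\Psi(z)\delta=A_\delta T_{xv}(z)+B_\delta T_{uv}(z).$$
The information density $\Gamma=\Psi^*\Sigma_e^{-1}\Psi\succeq0$ has the real Fourier coefficients $\mathcal L_q^v=\frac1{2\pi}\int_{-\pi}^{\pi}\Gamma(e^{j\omega})e^{-jq\omega}d\omega$. The Fisher information supplied by $d$ during one interval is the linear function
$$G(d)=\frac N{2\pi}\int_{-\pi}^{\pi}\Gamma(e^{j\omega})\phi_d(\omega)\,d\omega
=N\Big(c_0\mathcal L_0^v+\sum_{q=1}^mc_q\big(\mathcal L_q^v+(\mathcal L_q^v)^\top\big)\Big).\tag{2}$$
Without further excitation, the information at the end of interval $k\ge p$ is
$$\mathcal M_k=\mathcal I_p+N(k-p+1)\mathcal L^e\succ0.$$
Here $\mathcal I_p\succ0$ is the current information matrix and $\mathcal L^e\succeq0$ is the information per sample due to the noise.

### 3.4 The SDP

The variables are the designs $d_k=(c_0(k),\dots,c_m(k),X(k))$ and symmetric matrices $H(k)$, for $k\in[\![p,L-1]\!]$:
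$$\begin{aligned}
&\min\ \sum_{k=p}^{L-1}\big(\operatorname{tr}H(k)+\beta_0c_0(k)\big)\\
&\text{subject to}\quad d_k\in\mathcal C,\qquad
\begin{pmatrix}H(k)&\tilde W\\ \tilde W&\mathcal M_k+G(d_p+\dots+d_k)\end{pmatrix}\succeq0\quad\text{for all }k.
\end{aligned}\tag{3}$$
This is program (19) of [4] with $\beta_1=\dots=\beta_m=0$, exactly as in the hypothesis of [4, Theorem 2].

## 4 Theoretical results

Define
$$\zeta_q(k)=\tfrac12\operatorname{tr}\big(W\mathcal M_k^{-1}\mathcal L_q^v\mathcal M_k^{-1}\big),\qquad
\mathcal T_\zeta=\sum_{k=p}^{L-1}\mathcal T(\zeta_0(k),\dots,\zeta_m(k)).$$

**Theorem 1** (Lazy/immediate excitation [4, Theorem 2]). In the setting of Section 3, the minimum in (3) is attained. Every optimal solution has $c_0(k)=\dots=c_m(k)=0$ and $X(k)=0$ for all $k\in[\![p+1,L-1]\!]$. If
$$\beta_0>N\overline\lambda(\mathcal T_\zeta),\tag{4}$$
then these variables also vanish for $k=p$.

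PROOF. See Appendix A. ■

The duality argument of [4] shows that imposing $d_{p+1}=\dots=d_{L-1}=0$ does not change the optimal value, so that *some* optimal solution has this form. For that conclusion and the test (4), Lemma 2 of Appendix A can be skipped. Its only purpose is to exclude optimal solutions of any other form.

The same computation determines exactly when the current interval is excited. Related tests for the models of [3] and [13] are given in those papers.

**Proposition 1** (Exact threshold). In the setting of Section 3, if $\beta_0\ge N\overline\lambda(\mathcal T_\zeta)$, every optimal solution of (3) has $d_p=0$. Otherwise, every optimal solution has $c_0(p)>0$.

PROOF. See Appendix B. ■

## 5 Example

Positivity of the data in (3) does not by itself make every optimal solution sparse. Take $m=0$, $N=1$, $L=p+2$, $\beta_0=1/361$ and
$$\tilde W=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
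\mathcal L_0^v=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
\mathcal L^e=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
\mathcal I_p=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
With $\sigma=c_0(p)+c_0(p+1)$, the cost after minimization over the $H(k)$ is
$$\frac13+\frac{4+\sigma}{15+4\sigma}+\frac{\sigma}{361}.$$
Its derivative is $1/361-1/(15+4\sigma)^2$, so it is minimal at $\sigma=1$. Every division of this power between the two intervals is optimal. By Lemma 2, such data cannot arise in the setting of Section 3, since the kernel of $\mathcal L_0^v$ is not contained in that of $\tilde W$.

## 6 Conclusion and future directions

The lazy/immediate structure comes from the fact that admissible designs can be added, while their cost and information are linear and do not depend on the interval. The results concern the SDP (3), which only approximates the regret. Under a power limit on each interval, the sum of the designs may be infeasible, and the matrix-valued problem then calls for a different argument.

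## A Proof of Theorem 1

### A.1 Preliminaries

For $M\succ0$ and $D\succeq0$, we use two forms of the matrix inversion formula [10]:
$$\begin{aligned}
M^{-1}-(M+D)^{-1}&=(M+D)^{-1}\big(D+DM^{-1}D\big)(M+D)^{-1}\\
&=M^{-1}\big(D-D(M+D)^{-1}D\big)M^{-1}.
\end{aligned}\tag{A.1}$$
To check them, multiply on both sides by $M+D$ and by $M$, respectively. Dropping the second term inside each middle factor gives
$$0\le\operatorname{tr}(U^\top DU)\le f(M)-f(M+D)\le\operatorname{tr}(V^\top DV),\tag{A.2}$$
where $U=(M+D)^{-1}\tilde W$ and $V=M^{-1}\tilde W$.

**Lemma 1.** Every $d\in\mathcal C$ satisfies:

(a) $c_0t_0+2\sum_{q=1}^mc_qt_q\le c_0\,\overline\lambda(\mathcal T(t_0,\dots,t_m))$ for all real $t_0,\dots,t_m$;

(b) $\phi_d\ge0$, and hence $G(d)\succeq0$;

(c) $\|d\|\le\kappa c_0$, where the norm is Euclidean and $\kappa$ depends only on $m$.

PROOF. Moving the last row and column of the matrix in (1) to the first position gives
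$$S(d)=\begin{pmatrix}c_0&c^\top\\c&X\end{pmatrix}-\begin{pmatrix}X&0\\0&0\end{pmatrix}\succeq0.$$
A Toeplitz matrix of size $m+1$ has equal leading and trailing $m\times m$ blocks. The two copies of $X$ therefore cancel in
$$\operatorname{tr}\big(S(d)\,\mathcal T(t_0,\dots,t_m)\big)=c_0t_0+2\sum_{q=1}^mc_qt_q.\tag{A.3}$$
In particular $\operatorname{tr}S(d)=c_0$, and (a) follows from $S(d)\succeq0$.

For $t_q=\cos(q\omega)$, the Toeplitz matrix is the Gram matrix of the vectors $(\cos i\omega,\sin i\omega)$, $i\in[\![0,m]\!]$. So (A.3) is nonnegative, which is (b).

If $S(d)=0$, the upper left block of (1) gives $X=Y^\top XY$. Since $Y^m=0$, iteration yields $X=0$, and then $d=0$. Thus the linear map $S$ is injective. Its spectral norm satisfies $\|S(d)\|\le\operatorname{tr}S(d)=c_0$ for $d\in\mathcal C$, which gives (c). ■

**Lemma 2.** Let $d\in\mathcal C$ be nonzero and let $\delta$ be a real vector. If $\delta^\top G(d)\delta=0$, then $\tilde W\delta=0$.

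PROOF. By Lemma 1, $\phi_d$ is nonnegative with mean $c_0>0$, so it is positive on some interval. By (2), the rational function $\Psi\delta=A_\delta T_{xv}+B_\delta T_{uv}$ vanishes on an arc, and hence identically. Letting $z\to\infty$ gives $B_\delta=0$. Expanding $A_\delta T_{xv}$ in powers of $z^{-1}$ then gives $A_\delta(A-BK)^iB=0$ for all $i\ge0$. State feedback preserves controllability, so $A_\delta=0$.

The gradient of $\rho$ vanishes at $(A,B)$. By the chain rule, $\delta^\top W\delta$ is therefore the Hessian form of $\rho$ in the direction $(A_\delta,B_\delta)=0$. Hence $2\|\tilde W\delta\|^2=\delta^\top W\delta=0$. ■

### A.2 Proof of Theorem 1

Part 1 eliminates the $H(k)$, Part 2 moves the excitation to interval $p$, and Part 3 compares its benefit with its cost.

**Part 1:** Put $F_k=\mathcal M_k+G(d_p+\dots+d_k)$, which is positive definite by Lemma 1(b). By the Schur complement [2], the constraint on $H(k)$ is $H(k)\succeq\tilde WF_k^{-1}\tilde W$. Thus (3) amounts to minimizing
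$$J(d_p,\dots,d_{L-1})=\sum_{k=p}^{L-1}f(F_k)+\beta_0\,c_0(d_p+\dots+d_{L-1})$$
over $d_k\in\mathcal C$. This function is continuous and has compact sublevel sets by Lemma 1(c), so its minimum is attained. If $\tilde W=0$, the only minimizer is zero and the theorem holds. Assume $\tilde W\ne0$, and let $(d_p,\dots,d_{L-1})$ be any minimizer.

**Part 2:** The total $s=d_p+\dots+d_{L-1}$ and the tails $r_k=\sum_{i>k}d_i$ belong to $\mathcal C$. Optimality and the linearity of $G$ give
$$0\ge J(d_p,\dots,d_{L-1})-J(s,0,\dots,0)=\sum_{k=p}^{L-1}\big[f(F_k)-f(F_k+G(r_k))\big].$$
Each bracket is nonnegative by (A.2), so each is zero. In particular, $(s,0,\dots,0)$ is optimal.

For $k=p$, (A.2) now gives $\operatorname{tr}(U^\top G(r_p)U)=0$ with $U=(F_p+G(r_p))^{-1}\tilde W$. If $r_p\neq0$, Lemma 2 applied to each column of $U$ yields
$$\tilde W(F_p+G(r_p))^{-1}\tilde W=0,$$
which is impossible for $\tilde W\ne0$. Hence $r_p=0$. The nonnegative powers $c_0(k)$, $k>p$, thus sum to zero, and Lemma 1(c) gives $d_k=0$ for all $k>p$.

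**Part 3:** Let $V_k=\mathcal M_k^{-1}\tilde W$, so that $\operatorname{tr}(V_k^\top\mathcal L_q^vV_k)=\zeta_q(k)$. For any $d\in\mathcal C$, the upper bound in (A.2), formula (2) and Lemma 1(a) give, in turn,
$$\begin{aligned}
J(d,0,\dots,0)-J(0,\dots,0)&\ge\beta_0c_0-\sum_{k=p}^{L-1}\operatorname{tr}\big(V_k^\top G(d)V_k\big)\\
&=\beta_0c_0-N\sum_{k=p}^{L-1}\Big(c_0\zeta_0(k)+2\sum_{q=1}^mc_q\zeta_q(k)\Big)\\
&\ge\big(\beta_0-N\overline\lambda(\mathcal T_\zeta)\big)c_0.
\end{aligned}\tag{A.4}$$
For $d=d_p$, the left side is at most zero by Part 2. Under (4) this forces $c_0(p)=0$, and then $d_p=0$ by Lemma 1(c). ■

## B Proof of Proposition 1

By Theorem 1, every minimizer has the form $(d,0,\dots,0)$, and the case (4) is settled.

Suppose $\beta_0=N\overline\lambda(\mathcal T_\zeta)$. At a minimizer, equality holds throughout (A.4). By the second line of (A.1), the gap in the first inequality of (A.4) is
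$$\sum_{k=p}^{L-1}\operatorname{tr}\Big(V_k^\top G(d)\big(\mathcal M_k+G(d)\big)^{-1}G(d)V_k\Big).\tag{B.1}$$
It vanishes only if $G(d)V_k=0$ for every $k$. The first line of (A.4) then reads $0=\beta_0c_0$, so $d=0$.

Suppose $\beta_0<N\overline\lambda(\mathcal T_\zeta)$, and let $\xi$ be a unit eigenvector of $\mathcal T_\zeta$ for its largest eigenvalue. The designs and the symmetric matrices of size $m+1$ both form spaces of dimension $(m+1)(m+2)/2$, so the injective map $S$ is onto. Choose $d$ with $S(d)=\xi\xi^\top$. Then $d\in\mathcal C$ and $c_0(d)=1$. For the design $\varepsilon d$, the gap (B.1) is $O(\varepsilon^2)$, and (A.3) gives
$$J(\varepsilon d,0,\dots,0)-J(0,\dots,0)=\varepsilon\big(\beta_0-N\overline\lambda(\mathcal T_\zeta)\big)+O(\varepsilon^2).$$
This is negative for small $\varepsilon>0$. Zero is therefore not optimal, and every minimizer has $c_0(p)>0$ by Lemma 1(c). ■
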